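# Faithful Rules for Almost All Regular Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-LP and related models count how often rule bodies match. Plain Datalog cannot do so in the worst case, and so faithful rule extraction has required restricting the model or extending the rule language. We study when this obstacle persists on typical data. We consider uniformly random datasets over $\delta$ binary predicates in which every constant has exactly $d$ outgoing and $d$ incoming facts, with $d$ and $\delta$ fixed and the number of constants growing. Programs may use recursion and auxiliary predicates, but no negation, inequality, order, or arithmetic.

We find an asymptotically sharp threshold at $d=\delta\ln\delta$. If $3\le d\le(\delta-1)\ln\delta$, then *every* polynomial-time model that ignores the names of constants has a program that reproduces its predictions exactly on almost all such datasets. If $d\ge(1+\varepsilon)\delta\ln\delta$ and $\delta$ is large in terms of $\varepsilon$, then no program achieves this even for a Neural-LP model that counts to two. For $3\le d<\delta$, the program for a Neural-LP model with rational parameters can also be made sound on every dataset of out-degree at most $d$. The condition $d<\delta$ is optimal for constant-free programs.

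## 1 Introduction

Datalog is the usual language for explaining the predictions of models that complete knowledge graphs. Systems such as Neural-LP (Yang, Yang, and Cohen 2017) and DRUM (Sadeghian et al. 2019) learn a numerical model and then read rules off its parameters. The rules are *faithful* if they derive exactly the facts that the model predicts.

Tena Cucala, Cuenca Grau, and Motik (2022) showed that some Neural-LP models have no faithful Datalog program. Their example predicts a fact when two paths of a certain form connect two constants. Identifying the midpoints of the paths destroys the prediction, but it preserves every Datalog derivation. They recovered faithfulness by replacing sums with maxima.

*Work on faithful extraction* has since also extended the rule language. Inequalities support faithful rules for DRUM (Wang et al. 2024) and for monotonic graph neural networks with sum aggregation (Tena Cucala et al. 2023; Morris, Tena Cucala, and Cuenca Grau 2025). Models with unrestricted weights can have no sound rules at all (Morris et al. 2024). These results concern agreement on every dataset. They leave open whether one plain program can agree with a model on nearly all datasets.

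*Results on expressive power* suggest a negative answer. Datalog misses polynomial-time queries that are monotone (Afrati, Cosmadakis, and Yannakakis 1995), and even some that are preserved by homomorphisms (Dawar and Kreutzer 2008). The classical theorem that it captures polynomial time needs both an order and negated input predicates (Papadimitriou 1985; Grädel 1992).

*Results on random structures* are closest to ours. Hella, Kolaitis, and Luosto (1996) introduced almost-everywhere equivalence of logics. Fixpoint logic with counting captures polynomial time on almost all dense structures, because it can order them (see also Babai, Erdős, and Selkow 1980; Immerman and Lander 1990). Without counting, fixpoint logic obeys a zero-one law on these structures (Blass, Gurevich, and Kozen 1985), so it cannot even determine the parity of the domain.

In this paper, we show that plain Datalog can capture polynomial time on sparse random data, and we locate the density at which this power is lost. Section 2 introduces the setting: uniformly random $d$-regular datasets over $\delta$ predicates, and programs with recursion and auxiliary predicates.

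In Section 3 we assume $3\le d\le(\delta-1)\ln\delta$. We show that every polynomial-time model that ignores the names of constants has a constant-free program that is faithful on almost all $d$-regular datasets. The model need not be monotone, the program does not depend on the size of the data, and the exceptional datasets do not depend on the model. The main step is to define inequality exactly using positive rules alone.

In Section 4 we require, in addition, soundness on *every* dataset of out-degree at most $d$. For $d\ge3$ and constant-free programs, this is possible for all Neural-LP models with rational parameters if and only if $d<\delta$.

In Section 5 we assume $d\ge(1+\varepsilon)\delta\ln\delta$, with $d/\delta$ large in terms of $\varepsilon$. We show that every program then disagrees with the two-path model above on a fraction of the $d$-regular datasets that stays bounded away from zero. The bound depends on the program.

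## 2 Background

**Datasets.** We fix a signature of binary predicates $R_1,\dots,R_\delta$ with $\delta\ge2$, and an integer $d\ge3$. Constants are positive integers. A *dataset* $D$ is a finite set of facts over the signature, and $\mathrm{dom}(D)$ is its set of constants.

We view $R(a,b)$ as an arc from $a$ to $b$ with label $R$, and we call $b$ a *successor* of $a$. *Walks* follow the direction of arcs, and $\mathrm{dist}(a,b)$ is the length of a shortest walk from $a$ to $b$. *Cycles* ignore directions. A loop is a cycle of length one, and two arcs joining the same two constants form a cycle of length two.

A dataset is *$d$-regular* if each of its constants has exactly $d$ outgoing and $d$ incoming facts. Let $\mathcal D_n$ be the set of $d$-regular datasets with domain $\{1,\dots,n\}$. A class contains *almost all* $d$-regular datasets if its share of $\mathcal D_n$ tends to one.

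**Datalog.** A *program* $\Pi$ is a finite set of rules $H\leftarrow B_1\wedge\dots\wedge B_k$ without negation, inequality, or built-in predicates. Heads use auxiliary predicates of any arity, which include binary predicates $\mathrm{Out}_1,\dots,\mathrm{Out}_\delta$. Variables that occur only in a head range over $\mathrm{dom}(D)$.

We write $\Pi(D)$ for the least model of $\Pi$ containing $D$. The *answers* of $\Pi$ on $D$ are the facts $R_i(a,b)$ with $\mathrm{Out}_i(a,b)\in\Pi(D)$. A single application of rules over the signature, as used by Tena Cucala, Cuenca Grau, and Motik (2022), is a special case. Their impossibility proof applies equally to the programs considered here.

A relation is *definable* if a fixed constant-free program computes it. Equality is definable, and definable relations are closed under conjunction, disjunction, and existential quantification.

We use the following classical theorem (Papadimitriou 1985; Grädel 1992; see Dantsin et al. 2001).

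**Fact 1.** *Every isomorphism-invariant polynomial-time query on nonempty finite structures is computed by a constant-free Datalog program that receives the input relations, their complements, and the minimum, maximum, and successor relations of an arbitrary linear order on the domain.*

**Models.** A *model* is a map $T$ on datasets that satisfies $\mathrm{dom}(T(D))\subseteq\mathrm{dom}(D)$ and commutes with injective renamings of constants. A program is *sound* for $T$ on $D$ if its answers belong to $T(D)$. It is *faithful* to $T$ on $D$ if its answers are exactly $T(D)$.

A Neural-LP model predicts $R_i(a,b)$ when a weighted count of the walks of bounded length from $a$ to $b$ exceeds a threshold. The weight of a walk depends on $i$ and on the walk's labels. With rational parameters of any sign, this is a polynomial-time model. The *two-path model* $T_\diamond$ predicts $R_1(a,e)$ exactly when at least two walks labelled $R_2R_2$ lead from $a$ to $e$, and it predicts nothing else. It is the Neural-LP model used in Theorem 2 of Tena Cucala, Cuenca Grau, and Motik (2022).

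**Random Datasets.** We use the configuration model (Bollobás 1980). Give each of $n$ constants $d$ out-slots and $d$ in-slots. Join the out-slots to the in-slots by a uniformly random bijection, and label the resulting arcs independently and uniformly. Each member of $\mathcal D_n$ arises from $(d!)^{2n}$ outcomes, so conditioning on the absence of duplicate facts gives the uniform distribution on $\mathcal D_n$.

Classify cycles by isomorphism type, including directions and labels. For fixed $g$, the numbers of cycles of the types of length at most $g$ converge jointly to independent Poisson variables with positive means. This is the usual factorial-moment calculation: disjoint cycles contribute the product of the means, while overlapping cycles have more arcs than vertices and contribute $O(1/n)$.

Duplicate facts form cycles of length two, so their absence has probability bounded away from zero. Hence an event that holds *with high probability* (w.h.p.), that is, with probability $1-o(1)$ in the configuration model, holds for almost all $d$-regular datasets.

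A set of constants is *$j$-free* if distinct walks of length at most $j$ that start in the set, including walks of length zero, have distinct endpoints. These walks then form disjoint trees. We use the same term for single constants and for pairs of distinct constants. Throughout, let
$$r=\lfloor(\log_d n)/20\rfloor,\qquad t_0=\lceil\log_2(3\log_2 n)\rceil,$$
so that $2^{-2^{t_0}}\le n^{-3}$.

**Lemma 1.** *The following hold w.h.p.*

- *(G1) All distances are at most $2\log_d n$.*
- *(G2) At most one arc leaving any given constant ends in a constant that is not $r$-free.*
- *(G3) For all $x\ne y$, some $d+1$ constants, each a successor of $x$ or $y$, form an $r$-free set.*

*Proof.* The diameter is $(1+o(1))\log_d n$ w.h.p. by Theorem 1.1 of Caputo and Quattropani (2020). This gives (G1).

Start from one or two constants, and expose in breadth-first order the arcs leaving all constants at distance at most $r$. At most $B=O(n^{1/20})$ arcs are exposed. Call an arc a *repeat* if it ends in a constant already seen. Each arc is a repeat with conditional probability $O(B/n)$. For fixed $k$, at least $k$ repeats therefore occur with probability $O(n^{-0.9k})$. By a union bound, w.h.p. each exploration from one constant has at most one repeat, and each exploration from two constants has at most two.

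Every arc leaving a starting constant begins its own branch of the exploration. Branches without repeats are disjoint complete trees, and the endpoints of their first arcs form an $r$-free set. There are at least $d-1$ such branches in the first case, and at least $2d-2\ge d+1$ in the second. □

## 3 Ensuring Faithfulness on Almost All Datasets

In Section 3.1 we show how a program can run a decreasing iteration for a number of rounds measured in the data. In Section 3.2 we use this to turn a statistical test for inequality into an exact one. In Section 3.3 we obtain negation and an order from inequality.

### 3.1 Using Distances as Clocks

An *operator* $G$ maps a relation $N$ to a relation $G(N)$ of the same arity. It is given by a finite disjunction of existentially quantified conjunctions of atoms over $N$ and definable relations, where each conjunction mentions $N$.

**Lemma 2.** *Let $N_0$ be definable, let $G$ be an operator, let $\kappa\ge1$ be an integer, and put $N_{t+1}=N_0\cap G(N_t)$. Then $N_0\supseteq N_1\supseteq\cdots$, and the following relation is definable:*
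$$Z=\{(\bar x,u,v):\mathrm{dist}(u,v)<\infty\text{ and }\bar x\in N_{\lceil \mathrm{dist}(u,v)/\kappa\rceil}\}.$$

*Proof.* The inclusions follow by induction because $G$ is monotone. Let $\mathrm{Step}(u,u')$ say that a walk of length between $1$ and $\kappa$ leads from $u$ to $u'$. Take the following rules, with one copy of the second for each disjunct of $G$:
$$Z(\bar x,v,v)\leftarrow N_0(\bar x),$$
$$Z(\bar x,u,v)\leftarrow N_0(\bar x)\wedge\mathrm{Step}(u,u')\wedge G\big(Z(\cdot,u',v)\big)(\bar x).$$
Write $t(u,v)=\lceil\mathrm{dist}(u,v)/\kappa\rceil$. Induction on $t(u,v)$ shows that the rules derive every tuple of the stated relation. Conversely, that relation is closed under the rules, since $\mathrm{Step}(u,u')$ implies $t(u,v)\le t(u',v)+1$ and the relations $N_t$ decrease. □

Cycles in the data allow derivations with more rounds than intended. These derivations add nothing, because the iteration is decreasing.

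### 3.2 Defining Inequality

Conditions (G1)–(G3) do not involve labels. We fix arcs that satisfy them, and take probabilities over the labels only.

A *tree test* on $x$ says that a fixed finite labelled tree, directed away from its root, maps homomorphically into the data with its root at $x$. A *seed of depth $h$* is a symmetric relation $N_0(x,y)$ given by a positive Boolean combination of tree tests of depth at most $h$ on $x$ and on $y$. Seeds are definable.

**Lemma 3.** *Let $d\le(\delta-1)\ln\delta$ and $\eta>0$. There are $h$ and a seed $N_0$ of depth $h$ such that $\Pr[N_0(x,x)]\le\eta$ for each $h$-free constant $x$, and $\Pr[\neg N_0(x,y)]\le\eta$ for each $h$-free pair $x,y$.*

*Proof.* We first find tree tests that succeed rarely. Call every constant *$0$-full*. Call a constant *$(j+1)$-full* if it has a $j$-full $R_i$-successor for each $i\le\min(d,\delta)$. Let $p_j>0$ be the probability that a $j$-free constant is $j$-full. We claim that $p_j\to0$.

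If $d<\delta$, considering only $R_1$ gives $p_{j+1}\le(d/\delta)p_j$. Suppose $d\ge\delta$. Occupancy numbers of independently placed balls are negatively associated (Dubhashi and Ranjan 1998), so the probability that several bins are all occupied is at most the product of the individual probabilities. Thus
$$p_{j+1}\le\big(1-(1-p_j/\delta)^d\big)^\delta\le(1-\delta^{-p_j})^\delta .$$
The second inequality uses the bound on $d$ and $1-p/\delta\ge(1-1/\delta)^p\ge e^{-p/(\delta-1)}$ for $p\in[0,1]$. The function $(1-\delta^{-p})^\delta$ is convex on $[0,1]$, since its second derivative is a nonnegative multiple of $\delta^{1-p}-1$. It vanishes at $0$ and is at most $1/e$ at $1$. Hence $p_{j+1}\le p_j/e$, which proves the claim.

For $p_j\le1/2$, let $\ell_j$ be the least integer with $d^{\ell_j}p_j\ge1$. Let $\varphi_j(x)$ say that some walk of length $\ell_j$ from $x$ ends in a $j$-full constant. This is a disjunction of tree tests. At an $(\ell_j+j)$-free constant, it fails with probability
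$$(1-p_j)^{d^{\ell_j}}\in[4^{-d},e^{-1}].$$

Since $\ell_j\to\infty$, for any $I$ we can choose indices $j_1<\dots<j_I$ with $\ell_{j_{i+1}}\ge\ell_{j_i}+j_i$. Put $h=\ell_{j_I}+j_I$. At an $h$-free constant, the $I$ tests read labels on disjoint levels and are therefore independent. Their success probabilities $\pi_i$ satisfy $\pi_i(1-\pi_i)\ge c$, where $c=4^{-d}/2$.

Let $N_0(x,y)$ say that $\varphi_{j_i}(x)\vee\varphi_{j_i}(y)$ holds for at least $\sum_i\pi_i+cI/2$ indices $i$. For $x=y$, the expected number of such indices is $\sum_i\pi_i$. For an $h$-free pair, it is $\sum_i(2\pi_i-\pi_i^2)\ge\sum_i\pi_i+cI$. Hoeffding's inequality bounds both error probabilities by $e^{-c^2I/2}$, which is at most $\eta$ for large $I$. □

The seed exploits the fact that two constants together typically pass more tests than one. It can err in both directions. To recover missing pairs, we use the following *pigeonhole operator*.

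> $H(N)(x,y)$ holds if there are $u_0,\dots,u_d$, each a successor of $x$ or $y$, such that $N(u_i,u_j)$ for all $i\neq j$.

On a dataset of out-degree at most $d$, $H$ maps irreflexive relations to irreflexive relations.

**Lemma 4.** *Let $N$ be a symmetric relation such that $N(x,y)$ is determined by the labels on walks of length at most $r-t_0$ from $x$ and $y$. Suppose that each $(r-t_0)$-free pair is missing from $N$ with probability at most $(2d)^{-4}/2$. Then w.h.p. $H^{t_0+1}(N)$ contains all pairs of distinct constants.*

*Proof.* Let $c_j$ be the largest probability that an $(r-t_0+j)$-free pair is missing from $H^j(N)$. Consider the $2d$ successors of an $(r-t_0+j+1)$-free pair $x,y$. If no two disjoint pairs among them are missing from $H^j(N)$, then deleting at most two successors removes all missing pairs. At least $2d-2\ge d+1$ successors remain, so $(x,y)\in H^{j+1}(N)$.

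Disjoint pairs of successors depend on disjoint sets of labels. Hence $c_{j+1}\le(2d)^4c_j^2$, which gives $c_{t_0}\le2^{-2^{t_0}}\le n^{-3}$. So w.h.p. all $r$-free pairs belong to $H^{t_0}(N)$. By (G3), one more application of $H$ gives all pairs of distinct constants. □

We also need colour refinement along outgoing facts. Let $x\sim_0y$ hold always. Let $x\sim_{t+1}y$ hold if $x\sim_ty$ and some label-preserving bijection between the facts leaving $x$ and those leaving $y$ matches their endpoints up to $\sim_t$. On a finite dataset these relations stabilise, and we write $\sim$ for the limit.

**Definition 1.** Let $\mathrm{Neq}$ be a definable binary relation. A $d$-regular dataset is *good* for $\mathrm{Neq}$ if it is strongly connected, $\mathrm{Neq}$ is exactly inequality on its constants, and $\sim$ is equality.

**Proposition 1.** *If $3\le d\le(\delta-1)\ln\delta$, there is a definable relation $\mathrm{Neq}$ for which almost all $d$-regular datasets are good.*

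*Proof.* We construct a decreasing iteration that removes the seed's reflexive pairs while keeping most other pairs. We then run it against a clock and apply Lemma 4.

*The iteration.* For an integer $m\ge1$, put
$$M=d^m,\qquad s=\lfloor M/(\delta-1)\rfloor+1,\qquad\theta=(2M)^{-4}/2.$$
Let $\zeta$ be the probability that some predicate occurs fewer than $s+2$ times among $2M$ independent labels. The assumptions imply $\delta\ge4$, so $2/\delta>1/(\delta-1)$ and $\zeta$ decays exponentially in $M$. Fix $m$ with $s\ge2$ and $\zeta\le\theta/4$. Take the seed $N_0$ and depth $h$ of Lemma 3 for $\eta=\theta/4$. Define an operator $G$ as follows.

> $G(N)(x,y)$ holds if, for every predicate $R$, there are $u_1,\dots,u_s$ such that $N(u_i,u_j)$ for all $i\ne j$, and each $u_i$ ends a walk of length $m$ from $x$ or $y$ whose last label is $R$.

The witnesses are not required to be distinct. Put $N_{t+1}=N_0\cap G(N_t)$. Each $N_t$ is symmetric and reads labels to depth at most $h+mt$.

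*Reflexive pairs.* There are $M$ walks of length $m$ from $x$, and $(\delta-1)s>M$. So at least two predicates are each the last label of fewer than $s$ of these walks. If $G(N_t)(x,x)$ holds, then two of the witnesses for each such predicate coincide. We obtain the following.

> (∗) If $N_{t+1}(x,x)$, then two distinct walks of length $m$ from $x$ end in constants $u$ satisfying $N_t(u,u)$.

Let $a_t$ be the probability of $N_t(x,x)$ for an $(h+mt)$-free constant $x$. By (∗) and independence, $a_{t+1}\le M^2a_t^2$. Since $M^2a_0\le1/2$, we get $a_{t_0}\le n^{-3}$. For large $n$ we have $h+mt_0\le r-m$. Thus w.h.p. no $(r-m)$-free constant $u$ satisfies $N_{t_0}(u,u)$.

Now consider two distinct walks of length $m$ from an arbitrary constant. By (G2), where they first diverge, one of them steps to an $r$-free constant. That walk ends in an $(r-m)$-free constant. By (∗), $N_{t_0+1}$ is therefore irreflexive w.h.p.

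*Distinct pairs.* Let $b_t$ be the probability that an $(h+mt)$-free pair is missing from $N_t$. An $(h+m(t+1))$-free pair belongs to $N_{t+1}$ whenever three conditions hold:

- it belongs to $N_0$;
- each predicate ends at least $s+2$ of the $2M$ walks of length $m$ from the pair;
- no two disjoint pairs of endpoints of these walks are missing from $N_t$.

Indeed, deleting at most two endpoints then leaves the required witnesses. Hence
$$b_{t+1}\le\theta/4+\zeta+(2M)^4b_t^2,$$
and induction gives $b_t\le\theta$ for all $t$.

*The clock.* Take $Z$ from Lemma 2 with $\kappa=100m$, and add the rule
$$N^*(x,y)\leftarrow R_1(w,u)\wedge R_2(w,u')\wedge Z(x,y,u,w)\wedge Z(x,y,u',w).$$
The first two atoms have a match w.h.p., and then $N^*=N_t$ for some $t$. In every match they use distinct arcs, because their predicates differ. By (G2), one of $u,u'$ is $r$-free, so its distance to $w$ is at least $r$. Both distances are at most $2\log_dn$ by (G1). Put $t_1=\lceil2(\log_dn)/\kappa\rceil$. Since $r/\kappa\ge t_0+1$ for large $n$, we obtain
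$$N_{t_1}\subseteq N^*\subseteq N_{t_0+1}.$$

Let $\mathrm{Neq}$ be the least relation that contains $N^*$ and is closed under $H$. It is definable. It is irreflexive w.h.p., because $N_{t_0+1}$ is. For large $n$ we have $h+mt_1\le r-t_0$, and also $b_{t_1}\le\theta\le(2d)^{-4}/2$. Lemma 4 applied to $N_{t_1}$ shows that w.h.p. $\mathrm{Neq}$ contains all pairs of distinct constants.

*Colour refinement.* Call a binary relation *invariant* if replacing either argument by a $\sim$-equivalent constant preserves membership. If $x\sim x'$, each $R$-successor of $x$ is equivalent to an $R$-successor of $x'$. Hence seeds are invariant, and $G$, $H$, unions, and intersections preserve invariance. So $\mathrm{Neq}$ is invariant.

When $\mathrm{Neq}$ is exactly inequality, distinct constants $x\sim y$ would give $\mathrm{Neq}(x,y)$ and hence $\mathrm{Neq}(x,x)$, a contradiction. Finally, (G1) gives strong connectivity. □

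### 3.3 Simulating a Model

A subset $D'\subseteq D$ is *forward closed* if it contains every fact of $D$ that leaves a constant of $D'$. The next proof orders the constants by colour refinement (Immerman and Lander 1990) and names the stages of an induction by tuples (Moschovakis 1974). Etessami and Immerman (1995) similarly derive a global order from local information.

**Proposition 2.** *Let $\mathrm{Neq}$ be definable and let $T$ be a polynomial-time model. There is a constant-free program $\Pi_T$ with the following properties.*

1. *If $D$ has out-degree at most $d$ and $\mathrm{Neq}$ is irreflexive on $D$, then each answer on $D$ belongs to $T(D')$ for some forward closed $D'\subseteq D$.*
2. *If $D$ is good for $\mathrm{Neq}$, then $\Pi_T$ is faithful to $T$ on $D$.*

*Proof.* We introduce predicates together with intended meanings. For each, every derived fact is true under the assumptions of Claim 1, and every true fact is derived on good datasets.

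*Quantifying over successors.* For $\bar\imath\in\{1,\dots,\delta\}^d$, define
$$\mathrm{List}_{\bar\imath}(x,y_1,\dots,y_d)\leftarrow\bigwedge_kR_{i_k}(x,y_k)\wedge\bigwedge_{k\ne l,\ i_k=i_l}\mathrm{Neq}(y_k,y_l).$$
A match lists $d$ distinct facts leaving $x$, and hence all of them. Appending $\bigwedge_k\varphi(y_k)$ and taking the disjunction over $\bar\imath$ expresses that all successors of $x$ satisfy $\varphi$. Appending $\bigwedge_{k:\,i_k=i}\mathrm{Neq}(y,y_k)$ instead expresses $\neg R_i(x,y)$.

*Ordering the constants.* Define linear preorders $\preceq_t$ with equivalence relations $\sim_t$. In $\preceq_0$ all constants are equivalent. In $\preceq_{t+1}$, constants are compared first by $\preceq_t$. Ties are broken lexicographically using, for each constant $x$, the sorted list of pairs $(i,\text{the }\sim_t\text{-class of }z)$ over the facts $R_i(x,z)$. Write $x\prec y$ if $x\prec_ty$ for some $t$. This is a strict partial order, and it is linear on good datasets.

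Say that $(u,u)$ *names* stage $0$, and that $(u,v)$ names stage $t+1$ if $u\sim_tv$ and $u\prec_{t+1}v$. A pair names at most one stage. The atoms $\mathrm{Eq}(x,y,u,v)$ and $\mathrm{Lt}(x,y,u,v)$ mean that $(u,v)$ names a stage $t$ with $x\sim_ty$ and $x\prec_ty$, respectively. The atoms $\mathrm{Eq}'$ and $\mathrm{Lt}'$ make the same comparisons at stage $t+1$. We use three groups of rules.

- The first is the single rule $\mathrm{Eq}(x,y,u,u)\leftarrow$.
- The second has one rule for each $\bar\imath$, $\bar\jmath$, and linear preorder on the $2d+2$ variables $x,y,\bar x,\bar y$. Its body contains $\mathrm{List}_{\bar\imath}(x,\bar x)$, $\mathrm{List}_{\bar\jmath}(y,\bar y)$, and the $\mathrm{Eq}$ and $\mathrm{Lt}$ atoms with last arguments $u,v$ that describe the preorder. These determine the comparison of $x$ and $y$ at the next stage. The head is accordingly $\mathrm{Eq}'(x,y,u,v)$, $\mathrm{Lt}'(x,y,u,v)$, or $\mathrm{Lt}'(y,x,u,v)$.
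- The third has, for $Q\in\{\mathrm{Eq},\mathrm{Lt}\}$, the rule
$$Q(x,y,u',v')\leftarrow\mathrm{Eq}(u',v',u,v)\wedge\mathrm{Lt}'(u',v',u,v)\wedge Q'(x,y,u,v).$$

Each rule preserves the intended meanings. On a good dataset, induction on $t$ derives all true atoms, since every stage up to the last proper refinement has a name. Thus $\exists u,v\,\mathrm{Lt}(x,y,u,v)$ expresses $x\prec y$.

*Quantifying over reachable constants.* Apply Lemma 2 with $\kappa=1$, $N_0=\varphi$, and the operator 'all successors satisfy $N$'. Any further arguments of $\varphi$ are carried along as parameters. This expresses:

> $\mathrm{dist}(u,v)$ is finite, and $\varphi$ holds at every constant within distance $\mathrm{dist}(u,v)$ from $x$.

Taking $\varphi=\mathrm{Neq}(\cdot,z)$ expresses $\mathrm{dist}(u,v)<\mathrm{dist}(x,z)$. We can then express $\mathrm{dist}(o,z)\le\mathrm{dist}(u,v)$ by requiring that $z=o$ or that some successor $o'$ of $o$ has $\mathrm{dist}(o',z)<\mathrm{dist}(u,v)$.

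Let $X_o$ be the set of constants reachable from $o$. Membership in $X_o$ is definable. Let $\mathrm{Big}(o,u,v)$ say that, for every successor $o'$ of $o$, each $z$ within distance $\mathrm{dist}(u,v)$ from $o'$ satisfies $\mathrm{dist}(o,z)\le\mathrm{dist}(u,v)$. This excludes constants at distance exactly $\mathrm{dist}(u,v)+1$ from $o$. Hence all of $X_o$ lies within distance $\mathrm{dist}(u,v)$ from $o$. On a good dataset, $\mathrm{Big}(o,o,v)$ is derived when $v$ is farthest from $o$. Conjoining $\mathrm{Big}(o,u,v)$ with the displayed statement for $x=o$ therefore expresses that $\varphi$ holds throughout $X_o$.

*Running the model.* We can now express the following conditions on $x,y\in X_o$.

- Minimum: every $z\in X_o$ satisfies $z=x$ or $x\prec z$. The maximum is symmetric.
- Order successor: $x\prec y$, and every $z\in X_o$ satisfies $z=x$, $z=y$, $z\prec x$, or $y\prec z$.

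Take programs for the $\delta$ output relations of $T$ from Fact 1. Add $o$ as an argument to their auxiliary predicates, restrict all their variables to $X_o$, and supply the complements and order relations defined above. Return an output computed for $o$ provided that a minimum of $X_o$ has been derived.

Under the assumptions of Claim 1, a derived minimum implies that $o$ has an outgoing fact. The facts leaving $X_o$ then form a forward closed dataset $D_o$ with domain $X_o$. Extend $\prec$ to a linear order on $X_o$. All supplied facts are true in the resulting ordered structure. Since Datalog is monotone, the outputs for $o$ belong to $T(D_o)$.

On a good dataset, $D_o=D$ and all true facts are supplied. The answers are then exactly $T(D)$. □

**Theorem 1.** *Let $3\le d\le(\delta-1)\ln\delta$. There is a class $\mathcal C$ containing almost all $d$-regular datasets such that every polynomial-time model has a constant-free program that is faithful to it on every dataset in $\mathcal C$.*

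*Proof.* Let $\mathcal C$ consist of the good datasets of Proposition 1, and apply Proposition 2. □

Conversely, every constant-free program defines a polynomial-time model, so plain Datalog captures polynomial time on $\mathcal C$. The theorem covers Neural-LP, DRUM, and ReLU graph neural networks with rational weights of either sign. It also yields a program that decides the parity of the number of constants on almost all $d$-regular datasets.

## 4 Ensuring Soundness in the Worst Case

Outside $\mathcal C$, the programs of Theorem 1 may derive facts that the model rejects. We now determine when a bound on the out-degree suffices to prevent this.

Call a model *forward stable* if $T(D')\subseteq T(D)$ whenever $D'\subseteq D$ is forward closed. All monotone models are forward stable. So are all Neural-LP models, even with negative weights, because the walks from a constant of $D'$ are the same in $D'$ and in $D$.

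Call a family of labelled trees *mergeable* if all of them map homomorphically, root to root, into one labelled tree of out-degree at most $d$. Let $q_j(h)$ be the probability that $j$ complete $d$-ary trees of depth $h$, with independent uniform labels, are mergeable.

**Lemma 5.** *If $d<\delta$, then $q_2(h)\to0$ as $h\to\infty$.*

*Proof.* Each $q_j(h)$ is nonincreasing in $h$. Let $q_j$ be its limit. Suppose that $j$ trees of depth $h+1$ are mergeable, and group their $jd$ root arcs by image. This gives at most $d$ blocks. The arcs in a block share a label, and the subtrees below them are mergeable.

Some block has at least $j$ arcs. There are $d^{jd}$ assignments of arcs to $d$ blocks and $\delta^d$ choices of labels for the blocks. Each combination agrees with the actual labels with probability $\delta^{-jd}$. For each assignment, fix $j$ arcs in a largest block. A union bound, followed by passage to the limit, gives
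$$q_j\le\delta^d(d/\delta)^{jd}q_j.$$
Hence $q_j=0$ for all large $j$.

Next, either some block has at least $j+1$ arcs, or there are exactly $d$ blocks of size $j$. The number of partitions of the latter kind is $P_j=(jd)!/((j!)^d\,d!)$. Since $P_1=1$ and
$$\frac{P_{j+1}}{P_j}=\prod_{i=1}^d\frac{jd+i}{j+1}\le d^d,$$
we have $P_j\le d^{(j-1)d}$. Labels are constant on the blocks of such a partition with probability $\delta^{-(j-1)d}$. Therefore
$$q_j\le\binom{jd}{j+1}q_{j+1}+(d/\delta)^{(j-1)d}q_j.$$
For $j\ge2$, it follows that $q_{j+1}=0$ implies $q_j=0$. Downward induction gives $q_2=0$. □

**Theorem 2.** *Let $d\ge3$.*

1. *If $d<\delta$, every forward stable polynomial-time model has a constant-free program that is sound on all datasets of out-degree at most $d$ and faithful on almost all $d$-regular datasets.*
2. *If $d\ge\delta$, every constant-free program that is sound for $T_\diamond$ on all datasets of out-degree at most $d$ has no answers on any dataset.*

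*Proof of Claim 1.* Choose $h$ with $q_2(h)\le(2d)^{-4}/2$. Let $N_0(x,y)$ say that some non-mergeable pair of complete $d$-ary trees of depth $h$ maps into the data with roots at $x$ and $y$. This is a seed. It is irreflexive on every dataset of out-degree at most $d$, since two trees that both map at $x$ also map into the tree of walks from $x$. An $h$-free pair is missing from $N_0$ with probability at most $q_2(h)$.

Let $\mathrm{Neq}$ be the closure of $N_0$ under $H$. It is again irreflexive on every dataset of out-degree at most $d$. Lemmas 1 and 4, together with the invariance argument in the proof of Proposition 1, show that almost all $d$-regular datasets are good for it. Proposition 2 and forward stability give the claim. □

*Proof of Claim 2.* Every dataset maps homomorphically to $D_1=\{R_i(1,1):1\le i\le\delta\}$. An answer on any dataset thus yields an answer on $D_1$. However, $D_1$ has out-degree $\delta\le d$ and $T_\diamond(D_1)=\emptyset$. □

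## 5 Analysing Datalog Above the Threshold

Above $d=\delta\ln\delta$, most constants have facts with every predicate, and the rare tests of Lemma 3 cease to be rare. We show that neither recursion nor constants in rules can compensate for this.

### 5.1 Finding a Mixing Subdataset

A *signed predicate* $\sigma$ is a predicate together with a direction. A *$\sigma$-arc* at a constant is an arc with that label that leaves or enters the constant, according to the direction. Its other end is a *$\sigma$-neighbour*. A word of signed predicates *connects* $a$ to $b$ if successive steps to the corresponding neighbours can lead from $a$ to $b$.

**Definition 2.** A nonempty dataset $K$ is *mixing* if there is $L$ such that every word of at least $L$ signed predicates connects, within $K$, every constant to every constant.

Each constant of a mixing dataset $K$ has a $\sigma$-neighbour for every $\sigma$. Consequently, any forest of facts maps homomorphically into $K$, even if the image of one vertex in each component is prescribed. The next proof uses a standard deletion process (see, e.g., Alon and Kahale 1997).

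**Lemma 6.** *For each $\varepsilon>0$ there is $\lambda_0$ such that, if $\lambda=d/\delta\ge\max\{(1+\varepsilon)\ln\delta,\lambda_0\}$, then w.h.p. the random dataset contains a mixing subdataset with at least $n/2$ constants.*

*Proof.* We take $\lambda_0$ large enough, in terms of $\varepsilon$, for all estimates below. Note that $\delta\le e^\lambda$.

Fix $j$ slots of the same direction, a label for each, and a set $Y$ of constants. The probability that the corresponding arcs have these labels and have their other ends in $Y$ is at most
$$\big(|Y|/(\delta n)\big)^j.\tag{1}$$

*Degrees.* The number of $\sigma$-arcs at a constant is binomial with mean $\lambda$. For $0<z<1$, the Chernoff bound shows that it is at most $z\lambda$ with probability at most $e^{-\lambda(1-z+z\ln z)}$. So there are $\alpha\in(0,1/2)$ and $c>0$, depending only on $\varepsilon$, such that it is below $2\alpha\lambda$ with probability at most $e^{-\lambda/(1+\varepsilon)-c\lambda}\le e^{-c\lambda}/\delta$.

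Call a constant *weak* if this happens for some $\sigma$. For each of the two directions, these events are independent across constants. Thus w.h.p. at most $\mu n$ constants are weak, where $\mu=3e^{-c\lambda}$.

*Deletion.* Delete the weak constants. Then repeatedly delete a constant that, for some $\sigma$, has at least $j=\lceil\alpha\lambda\rceil$ $\sigma$-arcs to constants already deleted.

Suppose that the number of deletions reaches $k=\lceil2\mu n\rceil$. Among the first $k$ deleted constants, at least $\lceil k/4\rceil$ were deleted by the second rule with signed predicates of the same direction. By (1), for large $n$ this has probability at most
$$2\binom nk2^k\left[\delta\binom dj\Big(\frac{k}{\delta n}\Big)^j\right]^{\lceil k/4\rceil}\le2\left[\frac e\mu\Big(\delta\,(3e\mu/\alpha)^{\alpha\lambda}\Big)^{1/4}\right]^k.$$
The last bracket is at most $\exp(O(\lambda)-c\alpha\lambda^2/4)<1$, so the probability tends to zero.

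Hence w.h.p. the remaining set $V$ has at least $n/2$ constants. Each of them has more than $\alpha\lambda$ $\sigma$-arcs to $V$ for every $\sigma$. Let $K$ consist of the facts within $V$.

*Small sets expand.* Put $\gamma=(\alpha/(2e))^2$. Suppose that a nonempty $S\subseteq V$ of size $k\le\gamma n$ has fewer than $2k$ $\sigma$-neighbours in $V$. Then at least $i=\lceil\alpha\lambda k\rceil$ $\sigma$-arcs lead from $S$ into some set of size $2k$. For fixed sets and fixed $\sigma$, (1) bounds the probability of this by
$$\binom{dk}{i}\Big(\frac{2k}{\delta n}\Big)^i\le\Big(\frac{2ek}{\alpha n}\Big)^i\le(k/n)^{\alpha\lambda k/2}.$$
There are at most $2\delta(en/k)^{3k}\le2\delta(n/k)^{6k}$ choices of $\sigma$ and the two sets. If $\alpha\lambda\ge14$, the total probability is at most $2\delta\sum_{1\le k\le\gamma n}(k/n)^k=o(1)$.

*Large sets are adjacent.* Fix a predicate $R$ and sets $S,Y$ of size at least $\gamma n$. Expose $\lfloor\gamma dn/2\rfloor$ out-slots of $S$ in turn. Each gives an $R$-arc into $Y$ with conditional probability at least $\gamma/(2\delta)$. For large $n$, none does so with probability at most $e^{-\gamma^2\lambda n/5}$. A union bound over at most $\delta4^n$ choices shows that w.h.p. such an arc always exists.

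By expansion, any word of length at least $\lceil\log_2n\rceil$ connects each constant of $K$ to at least $\gamma n$ constants of $K$. Given a word of length at least $2\lceil\log_2n\rceil+1$, apply this from both ends, and join the two resulting sets using the middle letter. Thus $K$ is mixing. □

### 5.2 Characterisation of Derivations

Fix a constant-free program $\Pi$. A *pattern* $(F,\bar a)$ consists of a dataset $F$ and a tuple $\bar a$ of constants, which need not occur in $F$. Its *vertices* are the constants of $F$ and $\bar a$.

**Definition 3.** A pattern $(F,\bar a)$ *forces* a predicate $P$ if $P(f(\bar a))\in\Pi(K)$ for every mixing dataset $K$ and every map $f$ from the vertices to $\mathrm{dom}(K)$ with $f(F)\subseteq K$.

**Lemma 7.** *There is $s\ge1$, depending on $\Pi$, such that whenever $(F,\bar a)$ has at most one cycle and forces $P$, some $(F',\bar a)$ with $F'\subseteq F$ and $|F'|\le s$ forces $P$.*

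*Proof.* Fix $P$, of arity $k$. Consider a forcing pattern with at most one cycle in which $F$ is minimal under inclusion. Every vertex outside $\bar a$ has undirected degree at least two. Otherwise its only fact could be removed, since a map into a mixing dataset always extends over that fact.

There are at most as many facts as vertices, so $\sum_v(\deg v-2)\le0$. Hence at most $2k$ vertices have degree three or more. Call these vertices, the entries of $\bar a$, and one vertex of the cycle (if there is one) *nodes*. The facts split into *threads*, which are paths between nodes, possibly closed, with no node in their interior. Nodes and threads form a multigraph with at most $3k+1$ vertices and at most one cycle. There are finitely many such multigraphs, even when the positions of $\bar a$ are recorded.

Suppose that the minimal patterns have unbounded size. We can then choose a sequence of them, with sizes tending to infinity, that share one multigraph. Passing to a subsequence, each thread either spells a fixed word of signed predicates or has length tending to infinity. Delete the threads of the second kind, of which there is at least one. Up to renaming, this leaves the same proper subpattern $(F',\bar a)$ of every member of the sequence.

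Let $f$ map $(F',\bar a)$ into a mixing dataset $K$. Extend $f$ arbitrarily to any remaining nodes. In a sufficiently late member of the sequence, all deleted threads are longer than the bound $L$ for $K$. So $f$ extends over each of them, which gives $P(f(\bar a))\in\Pi(K)$. Thus $(F',\bar a)$ forces $P$, contradicting minimality. Taking the maximum size over the finitely many predicates proves the lemma. □

**Proposition 3.** *There are $s$ and $g$, depending on $\Pi$, with the following property. If $D$ has at most one cycle of length at most $g$ and $P(\bar a)\in\Pi(D)$, then some $(F,\bar a)$ with $F\subseteq D$ and $|F|\le s$ forces $P$.*

*Proof.* Take $s$ from Lemma 7, and let $g$ be $s$ times the largest number of body atoms in a rule. We use induction on derivations. A fact of $D$ is forced by the pattern consisting of that fact.

For a rule instance with head $P(\bar a)$, let $F$ be the union of the datasets obtained for its body atoms. Then $|F|\le g$, so $F$ has at most one cycle. Given a map of $(F,\bar a)$ into a mixing dataset $K$, extend it arbitrarily to the other constants of the rule instance. The images of all body atoms belong to $\Pi(K)$, and hence so does the image of the head. Thus $(F,\bar a)$ forces $P$, and Lemma 7 reduces its size to at most $s$. □

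In particular, on mixing datasets with no cycle of length at most $g$, the program $\Pi$ is equivalent to a nonrecursive one with forest-shaped bodies. Its rules are the acyclic forcing patterns of size at most $s$.

### 5.3 Relating Programs to the Two-Path Model

**Theorem 3.** *For each $\varepsilon>0$ there is $\lambda_0$ such that the following holds whenever $d/\delta\ge\max\{(1+\varepsilon)\ln\delta,\lambda_0\}$. For every program $\Pi$, possibly with constants, there is $\rho>0$ such that, for all large $n$, $\Pi$ fails to be faithful to $T_\diamond$ on at least a fraction $\rho$ of $\mathcal D_n$.*

*Proof.* Let $\bar c=(c_1,\dots,c_k)$ list the constants of $\Pi$. Replace them by new variables $\bar z$, and append $\bar z$ to every auxiliary atom. This gives a constant-free program $\Pi'$. On any dataset $D$ that contains $\bar c$, we have $\mathrm{Out}_1(x,y)\in\Pi(D)$ if and only if $\mathrm{Out}_1(x,y,\bar c)\in\Pi'(D)$. Take $s$ and $g$ from Proposition 3 for $\Pi'$, increasing $g$ if necessary so that $g\ge s+4$.

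Consider the following conditions on the random dataset $D$.

1. Its only cycle of length at most $g$ is a *diamond* $R_2(a,b)$, $R_2(b,e)$, $R_2(a,b')$, $R_2(b',e)$ on four distinct constants.
2. Some mixing $K\subseteq D$ has at least $n/2$ constants.
3. The constants $\bar c$ occur in such a $K$, and they are at undirected distance greater than $s$ from each other and from the diamond.

The Poisson limit from Section 2 and Lemma 6 show that the first two conditions hold together with probability bounded away from zero. Given them, a uniformly random tuple of $k$ distinct constants satisfies the third with probability at least $2^{-k}-o(1)$, since balls of radius $s$ have bounded size. The distribution is invariant under permutations of constants, so the same bound holds for $\bar c$.

Condition 1 excludes duplicate facts. The three conditions therefore hold on a fraction of $\mathcal D_n$ bounded away from zero. We show that $\Pi$ is unfaithful on each such $D$.

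By Condition 1, $T_\diamond(D)=\{R_1(a,e)\}$. Suppose that $\Pi$ returns this fact. By Proposition 3, some pattern $(F,(a,e,\bar c))$ with $F\subseteq D$ and $|F|\le s$ forces $\mathrm{Out}_1$ for $\Pi'$. Adding the diamond to $F$ preserves forcing. The diamond is then the only cycle of the pattern. By Condition 3, the diamond and $c_1,\dots,c_k$ lie in pairwise different components.

Identifying $b$ with $b'$ turns the pattern into a forest. Choose $a'\in\mathrm{dom}(K)\setminus\{a\}$. Map the forest into $K$ so that $a$ goes to $a'$ and each $c_i$ is fixed, and let $e'$ be the image of $e$. Forcing gives
$$\mathrm{Out}_1(a',e',\bar c)\in\Pi'(K)\subseteq\Pi'(D).$$
Thus $\Pi$ also returns $R_1(a',e')$, which the model does not predict. □

For large $\delta$, the requirement $d/\delta\ge\lambda_0$ follows from $d/\delta\ge(1+\varepsilon)\ln\delta$. Theorems 1 and 3 therefore place the transition at $d=(1+o(1))\,\delta\ln\delta$ as $\delta\to\infty$.

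## 6 Conclusion and Future Work

On uniformly random regular datasets, the existence of faithful rules is governed by the degree and the number of predicates. For $3\le d\le(\delta-1)\ln\delta$, plain Datalog reproduces every polynomial-time model almost everywhere. For $3\le d<\delta$, it can also guarantee soundness for forward stable models whenever the out-degree is at most $d$. For large $\delta$ and $d\ge(1+\varepsilon)\delta\ln\delta$, it cannot reproduce the two-path model almost everywhere.

Theorem 1 also limits what empirical fidelity can establish. A model can agree with a Datalog program on almost all test datasets without being monotone, let alone preserved by homomorphisms.

Our programs are large, and we do not claim that they are readable explanations. The proofs also rely on regularity, and extending them to irregular degree distributions is open. Two further questions are whether the fraction $\rho$ in Theorem 3 can be made independent of the program, and where exactly the transition lies for each fixed $\delta$.
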